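# Grid-Forming Voltage Regulation with Delay on Unknown RL Networks: The Optimal Residual and a Gap Between Linear and Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rathnayake and Geng proved that a grid-forming inverter with instantaneous actuation can make its voltage error assignably small on every RL network and for every bounded grid voltage, knowing neither. This paper determines what remains possible with a control delay $\tau>0$. The filter and delay are known, measurements are exact, the reference and its first two derivatives are bounded, and no current or modulation limit is imposed.

Against disturbances of size $D$, no controller can guarantee a residual below $\gamma_\tau D$, even if it knows the network. Here $\gamma_\tau$ is explicit and of order $\tau^2$. For every $\varepsilon>0$, one nonlinear controller attains $\gamma_\tau D+\varepsilon$ on all RL networks, knowing neither the network nor $D$. In contrast, every linear controller that keeps the error bounded on all RL networks has residual gain above a positive constant independent of $\tau$. This holds for arbitrary time variation and memory. The optimal controller uses the whole measurement history and has no quantified transient bound. For small delays, a second nonlinear controller with four delay taps has peak gain of order $\tau^2$ on every network, although with a large constant.

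## I. Introduction

A grid-forming (GFM) inverter must hold the voltage at its point of common coupling (PCC) with little information about the surrounding grid. Rathnayake and Geng [1] established a strong guarantee of this kind through deadzone-adapted disturbance suppression (DADS) [2], a method since extended to partial-state feedback for strict-feedback systems [3]. Without current limiting, their controller keeps all states bounded. It also brings the voltage error into an assigned set whose size depends neither on the network parameters $R,L>0$ nor on the grid voltage. Their model lets the terminal voltage react instantaneously, whereas a digital implementation reacts after a delay.

Delay and network uncertainty are usually addressed together by passivity-based linear design [4], [5]. Recent work identifies limits of particular control structures [6] and of passivity as a stability certificate [7]. A related restriction in robotics limits how far passive force feedback can reduce apparent inertia [8]. These studies do not determine the best performance over all controllers. Time-invariant bounds also need not extend to time-varying controllers, which can overcome some classical gain-margin limits [9].

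Under the assumptions of Section II, and without current limiting, this paper makes four contributions.

*1) Limits for all controllers (Theorem 1 and Proposition 1):* The residual gain is at least an explicit number $\gamma_\tau(R,L)\sim\tau^2/(2LC_{\rm f})$. A peak-gain bound that also covers all smaller resistances must be asymptotically twice as large.

*2) A delay-independent floor for linear control (Theorem 2):* A linear controller that keeps the error bounded on every network has residual gain at least $\Phi(R,L)>0$, however small the delay. The controller need not be passive, time-invariant, or finite-dimensional.

*3) The optimal residual without network knowledge (Theorem 3):* One nonlinear controller attains the known-network optimum on every network, up to an assignable, network-independent $\varepsilon$. This holds for every delay. The ratio between the best linear and nonlinear gains therefore grows at least as $\tau^{-2}$ when $\tau\to0$.

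*4) Transient guarantees with finite memory (Theorem 4):* For small delays, a four-tap nonlinear controller has peak gain at most an absolute constant times $\tau^2/(LC_{\rm f})$ on every network.

Several ideas are borrowed. Theorem 1 is the standard causality argument. Theorem 2 combines the conformal maps of gain-margin theory [10] with a continuous-time analogue of the potential-theoretic bounds for matrix iterations [11]; see [12] for a related connection. Theorem 3 follows Sokolov [13] in using the performance bound as the identification criterion, and uses hysteresis switching [14]. The additional work there concerns the delay and the noncompact set of networks. The predictor in Theorem 4 is a Prony fit, analyzed in the spirit of [15].

**Notation.** Signals take values in $\mathbb R^2$, with Euclidean norm $|\cdot|$, and $f$ is a fixed unit vector. The essential supremum on an interval $I$ is $\|\cdot\|_I$, and $\|\cdot\|_\infty=\|\cdot\|_{[0,\infty)}$. Causal convolution is denoted by $*$. The map $\operatorname{sat}_D$ projects onto the disc of radius $D$. "From rest" means zero initial state.

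Section II gives the model, Section III the lower bounds, and Section IV the controllers. Section V evaluates the bounds. Proofs are collected in Section VI, and Section VII concludes.

## II. Modeling of the Delayed Inverter

### A. Reference Frame and Error Coordinates

Measure time in units of $1/\omega_{\rm b}$, where $\omega_{\rm b}$ is the base angular frequency. Rotating the model of [1] to the stationary frame preserves norms and gives

$$
C_{\rm f}\dot v_{\rm c}=i_{\rm t}-i_{\rm g},\qquad
L_{\rm f}\dot i_{\rm t}=v_{\rm t}-v_{\rm c}-R_{\rm f}i_{\rm t},\qquad
L\dot i_{\rm g}=v_{\rm c}-v_{\rm g}-Ri_{\rm g}.
$$

The subscripts t, c, and g refer to the inverter terminal, the PCC, and the grid.

**Assumption 1.** The constants $C_{\rm f},L_{\rm f},R_{\rm f},\tau>0$ are known. The network $(R,L)\in(0,\infty)^2$ is unknown, and $v_{\rm g}$ is bounded. The controller generates a reference $v^{\rm r}$ with $v^{\rm r},\dot v^{\rm r},\ddot v^{\rm r}\in L^\infty$.

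A fixed sinusoid is an admissible reference. So is the droop reference of [1], driven by delayed measurements, when both power saturations are finite. Its filter states are then bounded by [1, Lemma 1].

Define

$$
e=v_{\rm c}-v^{\rm r},\quad i=i_{\rm t},\quad g=i_{\rm g}+C_{\rm f}\dot v^{\rm r},\quad u=v_{\rm t}-v^{\rm r},
$$

$$
w=v_{\rm g}-v^{\rm r}-RC_{\rm f}\dot v^{\rm r}-LC_{\rm f}\ddot v^{\rm r}.
$$

The disturbance $w$ is bounded exactly when the grid voltage is.

### B. Circuit Dynamics

The state $x=(e,i,g)$ satisfies

$$
C_{\rm f}\dot e=i-g,\qquad L_{\rm f}\dot i=u-e-R_{\rm f}i,\qquad L\dot g=e-Rg-w. \tag{1}
$$

Since $R,R_{\rm f}>0$, the unforced circuit is exponentially stable.

**Definition 1.** A *controller with delay $\tau$* maps locally Lipschitz trajectories $x$ to locally bounded measurable inputs $u$, so that $x$ on $[0,t]$ determines $u$ on $[0,t+\tau]$ for every $t\ge0$. It is *linear* if this map is linear.

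The closed loop has a unique global solution, constructed over successive intervals of length $\tau$. A trajectory on one network is also a trajectory on any other network $\theta=(\hat R,\hat L)$, with disturbance

$$
w_\theta=e-\hat L\dot g-\hat Rg. \tag{2}
$$

Set

$$
Z(s)=\Big(C_{\rm f}s+\frac1{L_{\rm f}s+R_{\rm f}}\Big)^{-1},\qquad M(s)=1+\frac{Ls+R}{Z(s)}.
$$

The open-loop transfer function from $w$ to $e$ is $1/M$. Its impulse response $h$ is the first component of the scalar free motion of (1) from $(0,0,-1/L)$. Define

$$
\gamma_\tau(R,L)=\int_0^\tau|h(t)|\,dt.
$$

Lemma 1 below gives $\gamma_\tau\le\tau^2/(2LC_{\rm f})$. Since $h(0)=0$ and $\dot h(0)=1/(LC_{\rm f})$, the two sides have ratio tending to one as $\tau\to0$.

## III. Limits on Voltage Regulation

### A. Arbitrary Controllers

The disturbance-independent residual of [1, Theorem 2] does not survive any positive delay.

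**Theorem 1 (Unavoidable residual).** *Fix a network, an initial state, a controller with delay $\tau$, and $D>0$. Some disturbance with $\|w\|_\infty=D$ produces*

$$
\limsup_{t\to\infty}|e(t)|\ge\gamma_\tau(R,L)D.
$$

When the resistance is uncertain, a bound valid at all times costs a further factor of two.

**Proposition 1.** *Fix $(R,L)$. Suppose a controller with delay $\tau$ ensures $\|e\|_\infty\le\gamma\|w\|_\infty$ from rest, for all bounded $w$, on every network $(R',L)$ with $0<R'\le R$. Then, as $\tau\to0$,*

$$
\gamma\ge(1-O(\tau))\frac{\tau^2}{LC_{\rm f}},
$$

*where the implied constant depends only on the circuit.*

Both statements are proved in Section VI-B.

### B. Linear Controllers

The preceding bounds vanish with the delay. The next one does not. For $a>0$, put

$$
\omega_{\rm r}^2=\frac{L+L_{\rm f}}{LL_{\rm f}C_{\rm f}},\qquad
b_a=\frac{4a}\pi+\sqrt{2\omega_{\rm r}^2+\frac{16a^2}{\pi^2}},
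$$

and define

$$
\Phi(R,L)=\sup_{a>0}\left[\frac{LC_{\rm f}b_a^2}4\Big(1+\frac R{La}\Big)+\frac R{La}\right]^{-1}. \tag{3}
$$

This number is positive and independent of $\tau$. It tends to $2L_{\rm f}/(L+L_{\rm f})$ as $R\to0$.

**Theorem 2 (Linear floor).** *Let a linear controller with delay $\tau>0$ keep $e$ bounded, from rest, on every network and for every bounded $w$. Suppose that on one network $(R,L)$ there are constants $\gamma,\varepsilon\ge0$ such that, from rest,*

$$
\limsup_{t\to\infty}|e(t)|\le\gamma\|w\|_\infty+\varepsilon
$$

*for all bounded $w$. Then $\gamma\ge\Phi(R,L)$.*

Section VI-C contains the proof.

**Remark 1.** The theorem covers sampled and multirate linear feedback with a computation delay, unequal gains on axes rotating at a prescribed speed, and arbitrary prescribed gain schedules. On nearly lossless networks, the floor is twice the inductive divider ratio of the uncontrolled inverter.

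## IV. Nonlinear Grid-Forming Control

### A. Attaining the Optimal Residual

The controller looks for a network model that explains the data and promises nearly the smallest residual. It then compensates the disturbance reconstructed from that model. The model need not converge to the true network.

Fix $\varepsilon>0$ and put $\eta=\varepsilon/4$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For a model $\theta=(\hat R,\hat L)$ with impulse response $h_\theta$, and for $D>0$, define

$$
\begin{gathered}
k(t)=h_\theta(t)\,\chi\Big(\frac{D(t-\tau)}{\eta\sqrt{\hat LC_{\rm f}}}\Big),\qquad
\hat L\dot g_k=k-\hat Rg_k,\quad g_k(0)=-1/\hat L,\\
i_k=C_{\rm f}\dot k+g_k,\qquad q_{\theta,D}=L_{\rm f}\dot i_k+R_{\rm f}i_k+k.
\end{gathered}
$$

On $[0,\tau]$, the triple $(k,i_k,g_k)$ is a free motion, so $q_{\theta,D}$ vanishes there. The kernel $q_{\theta,D}$ decays exponentially, and its $L^1$ norm is locally bounded in $(\theta,D)$. On network $\theta$, the input $u=q_{\theta,D}*w$ produces $e=k*w$ from rest. Lemma 1 gives

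$$
\|k\|_{L^1}\le\gamma_\tau(\theta)+\eta/D. \tag{4}
$$

Using (2), score the models by

$$
J_\theta(t)=\gamma_\tau(\theta)\|w_\theta\|_{[0,t]},\qquad J_*(t)=\inf_\theta J_\theta(t).
$$

Start with $\theta_{-1}=(1,1)$ and $u=0$ on $[0,\tau)$. For $n=0,1,\dots$, proceed as follows.

1. Set $\Lambda_n=\eta(\lfloor J_*(n\tau)/\eta\rfloor+2)$.
2. Keep $\theta_n=\theta_{n-1}$ if $J_{\theta_{n-1}}(n\tau)\le\Lambda_n+\eta$. Otherwise, let $\theta_n$ minimize $\ell(\theta)=|\log\hat R|+|\log\hat L|$ subject to $J_\theta(n\tau)\le\Lambda_n$, breaking ties lexicographically.
3. With $D_n=(\Lambda_n+\eta)/\gamma_\tau(\theta_n)$, apply

$$
u(t)=\big(q_{\theta_n,D_n}*\operatorname{sat}_{D_n}(w_{\theta_n})\big)(t),\qquad (n+1)\tau\le t<(n+2)\tau. \tag{5}
$$

The minimum exists because the constraint set is nonempty and closed in $(0,\infty)^2$, and $\ell$ has compact sublevel sets. The controller has delay $\tau$.

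**Theorem 3 (Optimal residual).** *Fix any $\tau,\varepsilon>0$ and apply (5) to (1). For every network, initial state, and bounded $w$, the signals $x$ and $u$ are bounded, the model changes finitely often, and*

$$
\limsup_{t\to\infty}|e(t)|\le\gamma_\tau(R,L)\|w\|_\infty+\varepsilon.
$$

The proof is in Section VI-D. By Theorem 1, the coefficient cannot be reduced on any network.

**Remark 2.** This controller stores the entire history and differentiates $g$. Theorem 3 gives no quantitative transient bound.

### B. Transient Guarantees with Finite Memory

Let $p=\dot e=(i-g)/C_{\rm f}$, which is available from current measurements. Take measurements at negative times to be zero. At time $t$, choose $(a_1,a_0)\in[-2,2]\times[0,1]$ as the least-norm minimizer of

$$
\max_{m=1,2}\big|p(t-m\tau)-a_1p(t-(m+1)\tau)+a_0p(t-(m+2)\tau)\big|.
$$

With $B=1/(400\tau)$, set

$$
\begin{aligned}
\hat p(t)&=a_1p(t-\tau)-a_0p(t-2\tau),\\
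u(t)&=(1-L_{\rm f}C_{\rm f}B^2)e(t-\tau)+R_{\rm f}i(t-\tau)-2L_{\rm f}C_{\rm f}B\hat p(t).
\end{aligned} \tag{6}
$$

**Theorem 4 (Peak gain).** *Suppose $400\tau\le\min\{\sqrt{L_{\rm f}C_{\rm f}},L_{\rm f}/R_{\rm f}\}$, and apply (6) to (1). For every network, initial state, and bounded $w$, the signals $x$ and $u$ are bounded, and*

$$
\limsup_{t\to\infty}|e(t)|\le\bar\gamma\limsup_{t\to\infty}|w(t)|,\qquad
\bar\gamma=\frac{30(400\tau)^2}{LC_{\rm f}}.
$$

*From rest, $\|e\|_\infty\le\bar\gamma\|w\|_\infty$.*

The proof is in Section VI-E. The fit is the only nonlinearity in (6). By Theorem 2, no prescribed schedule $(a_1(t),a_0(t))$ gives the same guarantees for small $\tau$.

## V. Numerical Results

We evaluate the bounds for the circuit of [1]: $C_{\rm f}=0.3$, $L_{\rm f}=0.05$, $R_{\rm f}=0.0072$, $R=0.2$, and $L=0.8$ p.u., with $\omega_{\rm b}=120\pi$ rad/s. Taking $a=1$ in (3) gives $\Phi>0.0746$.

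| Physical delay | Optimal residual gain, at most | Linear residual gain, at least | Ratio, at least |
|---|---|---|---|
| 150 μs | $6.67\times10^{-3}$ | 0.0746 | 11 |
| 50 μs | $7.41\times10^{-4}$ | 0.0746 | 100 |
| 15 μs | $6.67\times10^{-5}$ | 0.0746 | 1100 |

Both gains refer to controllers that keep the error bounded on every network. The bound in Theorem 4 falls below the linear floor only for delays under about 0.16 μs. That theorem establishes the optimal order for peak gain, but does not provide a practical tuning.

## VI. Proofs

### A. Auxiliary Lemmas

Two published facts are used.

**Fact 1** [16, Sec. III.E]. Let $G$ be analytic for $\operatorname{Re}\lambda>0$ and continuous up to the imaginary axis, with $\log|G(\lambda)|\le(A+o(1))|\lambda|$ at infinity. If the integral below is finite, then for $\lambda>0$,

$$
\log|G(\lambda)|\le A\lambda+\frac1\pi\int_{\mathbb R}\frac{\lambda\log^+|G(j\nu)|}{\lambda^2+\nu^2}\,d\nu.
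$$

**Fact 2** [17, Ch. 4]. A stable, strictly proper, scalar rational function $H$ of degree at most $n$ has an impulse response of $L^1$ norm at most $2n\sup_\nu|H(j\nu)|$.

**Lemma 1.** *One has $|h(t)|\le1/\sqrt{LC_{\rm f}}$. For $\mu\le0$, the impulse response $h^\mu$ of $1/(M-\mu)$ satisfies $|h^\mu(t)|\le t/(LC_{\rm f})$.*

*Proof.* The energy $(C_{\rm f}e^2+L_{\rm f}i^2+Lg^2)/2$ does not increase along free motions. This gives the first bound. Next,

$$
\frac1{M-\mu}=\frac1{Ls+R}\Big(\frac1Z+\frac{1-\mu}{Ls+R}\Big)^{-1}.
$$

The first factor has kernel bounded by $1/L$. The second is the voltage response to a unit capacitor charge on network $(R,L)/(1-\mu)$. The energy bound shows that its kernel is bounded by $1/C_{\rm f}$. Convolving gives the claim. ∎

**Lemma 2.** *Along any solution of (1) with bounded $w$,*

$$
J_\infty:=\lim_{t\to\infty}J_*(t)=\inf_\theta J_\theta(\infty).
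$$

*Proof.* Monotonicity gives $J_\infty\le\inf_\theta J_\theta(\infty)\le\gamma_\tau(R,L)\|w\|_\infty$. For the reverse inequality, introduce the seminorms

$$
N_t(c)=\|c_1e-c_2\dot g-c_3g\|_{[0,t]},\qquad c\in\mathbb R^3.
$$

For $c$ with positive entries, put $\theta(c)=(c_3,c_2)/c_1$ and $\Gamma(c)=\gamma_\tau(\theta(c))/c_1$. Then $J_{\theta(c)}(t)=\Gamma(c)N_t(c)$.

Suppose first that $e$ is bounded. By (1), so are $g$ and $\dot g$, and $N_\infty$ is a finite seminorm. Apply Dini's theorem on its unit sphere in $\mathbb R^3/\ker N_\infty$. For each $\delta>0$, this gives $N_t\ge(1-\delta)N_\infty$ for large $t$, which proves the claim.

Now suppose that $e$ is unbounded. We need two properties of $\Gamma$.

First, $\Gamma$ extends continuously to all $c\ge0$ with $(c_2,c_3)\ne0$. The kernel $\phi_c$ of $Z(s)/(c_2s+c_3)$ is locally uniformly bounded on $[0,\tau]$ and depends continuously on $c$ in $L^1(0,\tau)$. At $c_2=0$, this is convergence of an approximate identity. Moreover, $\Gamma(c)$ is the $L^1(0,\tau)$ norm of the locally uniformly convergent Volterra series

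$$
\sum_{m\ge0}(-c_1)^m\phi_c^{*(m+1)}.
$$

Second, $\Gamma$ has a positive lower bound on the open simplex $c_1+c_2+c_3=1$. Drive the uncontrolled filter from rest with $g=tf$, and call its nonzero voltage response $e^0$. By (2),

$$
\|e^0\|_{[0,\tau]}\le\Gamma(c)\max\{\|e^0\|_{[0,\tau]},1,\tau\}.
$$

Choose $c^n$ in the open simplex with $\Gamma(c^n)N_n(c^n)\le J_\infty+1/n$, and pass to a subsequence converging to $c$. The second property implies $N_\infty(c)<\infty$, so $c\ne(1,0,0)$. The first then gives $\Gamma(c)N_\infty(c)\le J_\infty$.

Finally, $c^\delta=c+\delta(1,L,R)$ has positive entries and satisfies

$$
N_\infty(c^\delta)\le N_\infty(c)+\delta\|w\|_\infty.
$$

Letting $\delta\downarrow0$ completes the proof. ∎

**Lemma 3.** *Suppose $\dot p=-\omega\zeta+y$ and $\dot\zeta=\omega p-\sigma\zeta$ on $[t-4\tau,t]$, with $\omega,\sigma\ge0$. The predictor in (6) satisfies*

$$
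|p(t)-\hat p(t)|\le14\tau\|y\|_{[t-4\tau,t]}.
$$

*Proof.* The free dynamics of $\xi=(p,\zeta)$ are contractive. Let $U$ be their $2\times2$ transition matrix over time $\tau$, let $S$ denote delay by $\tau$, and put $E=2\tau\|y\|_{[t-4\tau,t]}$. Then $\xi=US\xi+\rho$, with $|\rho|\le E/2$ on $[t-3\tau,t]$.

Set $P=1-(\operatorname{tr}U)S+(\det U)S^2$. By Cayley–Hamilton,

$$
P\xi=\rho-(\operatorname{adj}U)S\rho.
$$

Since $\|\operatorname{adj}U\|=\|U\|\le1$, we have $|Pp|\le E$ at $t$, $t-\tau$, and $t-2\tau$.

Freeze the coefficients selected at time $t$, and put $\hat P=1-a_1S+a_0S^2$. The pair $(\operatorname{tr}U,\det U)$ is admissible in the fit. Thus $|\hat Pp|\le E$ at $t-\tau$ and $t-2\tau$. The two operators commute, so

$$
|P\hat Pp(t)|=|\hat PPp(t)|\le4E.
$$

Expanding $P$ gives $|p(t)-\hat p(t)|=|\hat Pp(t)|\le4E+2E+E$. ∎

### B. Proofs of Theorem 1 and Proposition 1

*Theorem 1.* Suppose $w$ has been chosen up to $(n-1)\tau$. This determines $u$ up to $n\tau$. The two continuations

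$$
w(t)=\pm D\operatorname{sgn}h(n\tau-t)\,f
$$

give values of $e(n\tau)$ at distance $2\gamma_\tau D$. One of them has norm at least $\gamma_\tau D$. Choose that continuation and repeat. ∎

*Proposition 1.* We may assume $\gamma<1$. Put $\gamma'=\gamma/(1-\gamma)$. Any prescribed Lipschitz $g$ with $g(0)=0$ determines $e$ through the controller and the first two equations of (1). By (2) and causality, on every finite horizon,

$$
\|e\|\le\gamma'\|L\dot g+R'g\|,\qquad 0<R'\le R.
$$

For $g_1=\min\{t/T,1\}f$, letting $R'\to0$ gives $\|e_1\|_\infty\le\gamma'L/T$. Let $g_2=g_1$ up to $T$, and $g_2=(2\exp(-R(t-T)/L)-1)f$ afterwards. Taking $R'=R$ gives $\|e_2\|_\infty\le\gamma'(R+L/T)$.

The controls agree up to $T+\tau$. The impulse response of $Z$ is $1/C_{\rm f}+O(t^2)$, so

$$
|e_2(T+\tau)-e_1(T+\tau)|=\frac{R\tau^2}{LC_{\rm f}}(1+O(\tau)),
$$

independently of $T$. Letting $T\to\infty$ proves the bound for $\gamma'$, and hence for $\gamma$. ∎

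### C. Proof of Theorem 2

We continue the closed-loop response analytically in the network strength. Boundedness on physical networks limits its growth on a fictitious network of negative inductance. The delay prevents the controller from meeting that limit.

In this proof, write $\|y\|_r=\sup_t\exp(-rt)|y(t)|$, and use the same notation for induced norms. If $A$ is linear and $(Ay)(t)$ depends only on $y$ up to $t-d$, truncating the input gives

$$
\|A\|_r\le\exp(-(r-r_0)d)\|A\|_{r_0},\qquad r\ge r_0\ge0. \tag{7}
$$

Extend real operators to $\mathbb C^2$-valued signals using the norm $|z|=\max_\varphi|\operatorname{Re}(\exp(j\varphi)z)|$. This preserves their induced norms.

Assume, for a contradiction, that $\gamma<\Phi(R,L)$.

*Reduction to an operator bound.* Scaling $w$ removes $\varepsilon$. Fix $\gamma_1\in(\gamma,\Phi)$. There is a time $t_0$ such that $\|e\|_\infty\le\gamma_1\|w\|_\infty$ for all inputs supported after $t_0$.

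Otherwise, causality provides inputs of norm at most one on successive disjoint intervals tending to infinity, each producing an error above $\gamma_1$ within its own interval. Add these inputs with successively chosen signs. Since $\max_\pm|v\pm v'|\ge|v'|$, the sum can be made to have residual at least $\gamma_1$, contrary to the hypothesis. Move the time origin to $t_0$.

Choose $a$ for which the expression in (3) exceeds $\gamma_1$. A trajectory on $(R',L)$, where $0<R'\le R$, is also a trajectory on $(R,L)$ with input $w-(R-R')g$. On finite horizons, $\|g\|_a\le(\|e\|_a+\|w\|_a)/(La)$. Therefore

$$
\|e\|_a\le\gamma_1\|w\|_a+\frac{\gamma_1R}{La}\big(\|e\|_a+\|w\|_a\big).
$$

By the choice of $a$, there is $b>b_a$, independent of $R'$, such that the closed-loop map $T:w\mapsto e$ on $(R',L)$ satisfies

$$
\|T\|_a<1/\beta,\qquad \beta=LC_{\rm f}b^2/4. \tag{8}
$$

Below, $M$ and $h$ refer to $(R',L)$. Write $Tw=h*w+\Delta w$. The operator $\Delta$ is the effect of the control and has delay $\tau$. With $r_0=\max\{a,b/2\}$, Lemma 1 and (7) give

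$$
\|h*\cdot\|_r\le\frac1{LC_{\rm f}r^2},\qquad
\|\Delta\|_r\le\frac2\beta\exp(-(r-r_0)\tau),\qquad r\ge r_0. \tag{9}
$$

*An entire family of responses.* For $\mu\in\mathbb C$, define

$$
\psi_\mu=\sum_{m\ge0}\mu^mT^mf,\qquad\text{so that}\quad \psi_\mu=f+\mu T\psi_\mu.
$$

By (9), $\psi_\mu(t)$ is entire in $\mu$. Taking $r=(1+\delta)\sqrt{|\mu|/(LC_{\rm f})}$, with $\delta>0$ arbitrary, shows that for fixed $t$,

$$
\log|\psi_\mu(t)|\le(t+o(1))\sqrt{|\mu|/(LC_{\rm f})}\qquad(|\mu|\to\infty). \tag{10}
$$

We also have the identity

$$
\psi_\mu=y+\mu h^\mu*y,\qquad y=f+\mu\Delta\psi_\mu, \tag{11}
$$

where $h^\mu$ is the causal kernel of $1/(M-\mu)$.

On $|\mu|=\beta$, (8) gives $|\psi_\mu(t)|\le\text{const}\cdot\exp(at)$.

For $\mu<0$, the trajectory with $e=T\psi_\mu$ satisfies $L\dot g+R'g=(1-\mu)e-f$. It is thus the response to a constant disturbance on the physical network $(R',L)/(1-\mu)$. By hypothesis, $\psi_\mu$ is bounded.

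We also need an estimate uniform over $\mu<0$. Put $K=1+|\mu|/\beta$ and $r=r_0+\tau^{-1}\log(4K^2)$. Lemma 1, (9), and (11) give $\|\psi_\mu\|_r\le K+\frac12\|\psi_\mu\|_r$ on finite horizons. Hence

$$
t^{-1}\log^+|\psi_\mu(t)|\le\text{const}\cdot\log(2+|\mu|),\qquad t\ge1. \tag{12}
$$

*Growth for positive $\mu$.* On the right half-plane, set

$$
\mu(\lambda)=\frac{LC_{\rm f}}4\big(\lambda+\sqrt{\lambda^2+b^2}\big)^2,
$$

with the root positive for $\lambda>0$. Then $|\mu(j\nu)|=\beta$ for $|\nu|\le b$, and $\mu(j\nu)<0$ for $|\nu|>b$. Also, $\mu(\lambda)\sim LC_{\rm f}\lambda^2$ at infinity.

By (10), Fact 1 applies with $A=t$ to each coordinate of $\psi_{\mu(\lambda)}(t)$. Divide by $t$ and use the reverse Fatou lemma, justified by (12) and the bound on $|\mu|=\beta$. The boundary growth rate is at most $a$ for $|\nu|\le b$ and zero elsewhere. Thus, for $\lambda>0$,

$$
\limsup_{t\to\infty}t^{-1}\log|\psi_{\mu(\lambda)}(t)|\le\lambda+\frac{2ab}{\pi\lambda}. \tag{13}
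$$

Now take a large real $s$, and choose $R'=s^{-2}$ and

$$
\mu=M(s)=LC_{\rm f}(s^2+\omega_{\rm r}^2)+O(s^{-1}).
$$

The corresponding parameter is $\lambda=(\mu-\beta)/\sqrt{LC_{\rm f}\mu}$. The right side of (13) equals

$$
s-\frac1s\Big(\frac{b^2}4-\frac{\omega_{\rm r}^2}2-\frac{2ab}\pi\Big)+O(s^{-2}).
$$

The bracket is positive because $b>b_a$. Consequently, for all large $s$,

$$
\|\psi_\mu\|_r<\infty\quad\text{with } r=s-s^{-2}. \tag{14}
$$

*The contradiction.* The denominator of $1/(M(z)-\mu)$ is the cubic

$$
Q(z)=(L_{\rm f}z+R_{\rm f})(LC_{\rm f}z^2+R'C_{\rm f}z+1-\mu)+Lz+R',
$$

and its numerator is $L_{\rm f}z+R_{\rm f}$. Since $s^{-3}Q(sz)\to L_{\rm f}LC_{\rm f}z(z^2-1)$, the poles are $s$, $-s+o(s)$, and $o(s)$. Their residues are $O(1/s)$, and the residue at $s$ is nonzero.

By (9) and (14), both $y$ and $\psi_\mu$ in (11) have finite $r$-norm. The mode growing at rate $s$ must therefore be absent:

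$$
\int_0^\infty\exp(-st)y(t)\,dt=0. \tag{15}
$$

Convolution of $y$ with $\exp(st)$ can then be written as an integral over the future, of $r$-norm at most $\|y\|_r/(s-r)$. The other two poles have real part below $r-s/2$. It follows from (11) that $\|\psi_\mu\|_r\le O(s^3)\|y\|_r$.

Using (9) again,

$$
\|y-f\|_r\le O(s^5\exp(-s\tau))\,(1+\|y-f\|_r).
$$

Hence $\|y-f\|_r=O(s^5\exp(-s\tau))$. But (15) implies

$$
\frac1s\le\frac{\|y-f\|_r}{s-r}=O(s^7\exp(-s\tau)),
$$

which is false for large $s$. ∎

### D. Proof of Theorem 3

*Boundedness.* The levels $\Lambda_n$ are nondecreasing, bounded multiples of $\eta$. They eventually equal a constant $\Lambda$ with

$$
J_\infty+\eta\le\Lambda\le J_\infty+2\eta.
$$

By Lemma 2, some model $\theta^\circ$ has $J_{\theta^\circ}(\infty)\le\Lambda$. Every sufficiently late switch therefore selects a model with $\ell(\theta_n)\le\ell(\theta^\circ)$. Thus all $\theta_n$ lie in a compact set $\Theta\subset(0,\infty)^2$, and all $D_n$ lie in a compact subset of $(0,\infty)$.

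The saturation in (5) now shows that $u$ is bounded. Exponential stability of the circuit makes $x$ and $\dot g$ bounded.

*Termination of switching.* The functions $J_\theta(t)$ are now continuous in $\theta$, including at $t=\infty$. By Dini's theorem, for all large $n$,

$$
J_\theta(\infty)\le J_\theta(n\tau)+\eta\qquad(\theta\in\Theta).
$$

A model selected at such a time is never discarded. Hence $(\theta_n,D_n)$ eventually equals a fixed pair $(\theta,D)$. The switching rule gives $J_\theta(\infty)\le\Lambda+\eta$, or equivalently $\|w_\theta\|_\infty\le D$.

*The residual.* For large $t$, the saturation is inactive and $u=q_{\theta,D}*w_\theta$. By (2), the actual trajectory solves the circuit equations on network $\theta$ with disturbance $w_\theta$. That circuit is exponentially stable, so $e-k*w_\theta\to0$. By (4),

$$
\limsup_{t\to\infty}|e(t)|\le\gamma_\tau(\theta)D+\eta=\Lambda+2\eta\le\gamma_\tau(R,L)\|w\|_\infty+\varepsilon.\qquad∎
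$$

### E. Proof of Theorem 4

*Error dynamics.* Put $\omega=1/\sqrt{LC_{\rm f}}$ and $\sigma=R/L$. Define

$$
\dot{\bar w}=\sigma(w-\bar w),\quad \bar w(0)=0,\qquad
\tilde w=\omega^2(w-\bar w),
$$

$$
\zeta=\omega(e-Rg-\bar w),\qquad y=\dot i/C_{\rm f}+\tilde w.
$$

Then $\|\tilde w\|_\infty\le2\omega^2\|w\|_\infty$. Equations (1) and (6) become

$$
\dot e=p,\qquad \dot p=-\omega\zeta+y,\qquad \dot\zeta=\omega p-\sigma\zeta,\qquad y=F-B^2e-2Bp,
$$

where, with $S$ denoting delay by $\tau$,

$$
F=\tilde w+\Big(B^2-\frac1{L_{\rm f}C_{\rm f}}\Big)(e-Se)-\frac{R_{\rm f}}{L_{\rm f}C_{\rm f}}(i-Si)+2B(p-\hat p). \tag{16}
$$

*Network-independent gains.* The transfer function from $F$ to $e$ is

$$
H(s)=\Big((s+B)^2+\frac{\omega^2s}{s+\sigma}\Big)^{-1}.
$$

The characteristic cubic $(s+\sigma)(s+B)^2+\omega^2s$ is Hurwitz by Routh's test. Moreover,

$$
\operatorname{Re}\frac1{H(j\nu)}\ge B^2-\nu^2,\qquad
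\Big|\operatorname{Im}\frac1{H(j\nu)}\Big|\ge2B|\nu|.
$$

Treating $|\nu|\le B$ and $|\nu|\ge B$ separately gives

$$
|H|\le B^{-2},\qquad |\nu H|\le\frac1{2B},\qquad |(B^2+2Bj\nu)H|\le\frac2{\sqrt3}.
$$

From rest, Fact 2 therefore yields, in the supremum norm on any finite horizon,

$$
\|e\|\le6B^{-2}\|F\|,\qquad \|p\|\le3B^{-1}\|F\|,\qquad \|y\|\le8\|F\|. \tag{17}
$$

*Closing the loop.* The restriction on $\tau$ gives $1/(L_{\rm f}C_{\rm f})\le B^2$ and $R_{\rm f}/L_{\rm f}\le B$. By (16), Lemma 3, and (17),

$$
\|F-\tilde w\|\le B\tau\big(B\|p\|+\|y-\tilde w\|+28\|y\|\big)
\le\frac{235\|F\|+\|\tilde w\|}{400}.
$$

Thus $\|F\|\le\frac52\|\tilde w\|$, and $\|e\|\le30\omega^2B^{-2}\|w\|_\infty=\bar\gamma\|w\|_\infty$.

For a general initial state, the responses in (17) acquire decaying terms, and the estimate of (16) holds for $t\ge4\tau$. The same calculation, with an additive constant independent of the horizon, bounds $F$, $e$, and $p$. Repeating it with upper limits proves the asymptotic estimate. Finally, (1) bounds $g$, and then $i=C_{\rm f}p+g$ and $u$ are bounded. ∎

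## VII. Conclusions

With a known delay, exact measurements, and no current or modulation limit, the assignable residual of [1] is replaced by $\gamma_\tau(R,L)\|w\|_\infty+\varepsilon$. The coefficient is optimal on every RL network and is attainable without knowing the network. Linear controllers that keep the error bounded on all such networks remain above a delay-independent floor, even when they vary in time.

The exact best linear gain and the best constant for the nonlinear peak gain remain open. The effects of measurement noise and a hard current limit on the two constructions are not addressed here.
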